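# Critical Gaps for Statistically Robust Best Arm Identification under Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kagrecha, Nair and Jagannathan showed that a fixed-budget bandit algorithm which is consistent on all instances cannot have exponentially small error when the best arm is regularly varying. Their objective combines the mean and the conditional value at risk (CVaR). We determine how far this impossibility extends, for all law-invariant coherent risk measures and all integrable arms of finite risk. Each pair of arms has a critical gap. Below it no robust algorithm has exponential error decay, and above it a single robust algorithm does. The contribution of the best arm to the critical gap is the value of a moment problem, whose moment function is the negative logarithm of that arm's tail. Consequently, light tails guarantee exponential decay if and only if the risk measure is dominated by a CVaR. Under the entropic value at risk, exponential decay is impossible for Gaussian arms, however far apart they are. For Gumbel arms the critical gap can be positive and finite, and we compute it.

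**Index Terms:** Multi-armed bandits, best arm identification, coherent risk measures, error exponents, robust statistics.

## I. Introduction

In fixed-budget best arm identification, a learner draws $T$ samples from $K$ unknown loss distributions and then names the least risky one. Many algorithms for this task are tuned using bounds on the supports or moments of the arms. Kagrecha, Nair and Jagannathan [1] call an algorithm *statistically robust* if it is consistent without any such bounds. For a mean–CVaR objective, they prove that a robust algorithm has subexponential error whenever the best arm is regularly varying. They attribute this to heavy tails, noting that exponential decay is attainable on all light-tailed instances.

One reason for choosing the CVaR in [1] is that it is coherent. It is therefore natural to ask whether the division into light and heavy tails holds for coherent risk measures in general. We show that it does not, and we find the criterion that replaces it.

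This paper makes four contributions.

1. We characterize when a robust algorithm can have exponentially small error, leaving undecided only gaps exactly equal to a critical value. Let $\Lambda(x)=-\log\mathbb P(X\ge x)$, where $X$ is the loss of the best arm, assumed unbounded above. This arm rules out exponential decay at every gap precisely when the moment condition $\mathbb E\Lambda(Y)<\infty$ fails to guarantee that a loss $Y\ge 0$ has finite risk.

2. We deduce that the light-tailed guarantee noted in [1] extends exactly to the risk measures dominated by a CVaR. For the objective of [1], we classify all instances with a unique best arm.

3. We exhibit a phase transition that is absent for the mean and the CVaR: two translates of one distribution may admit exponential decay only when they are sufficiently far apart. Under a regularity condition, we characterize the tails for which the best arm has such a threshold. We compute the threshold for the entropic value at risk (EVaR).

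4. We give a matching algorithm. Its error is nearly exponential on every instance, and exponential whenever the gaps exceed their critical values.

Section II sets up the problem. Section III states the fundamental limits and evaluates the critical gaps. Section IV analyzes the algorithm, and Section V concludes. The longer proofs are in the appendices.

### Related Literature

The closest result is Theorem 2 of [1], which builds on the fixed-confidence impossibility result of Glynn and Juneja [2]. Like these papers, we perturb a distant part of the tail and apply a change of measure [3], [4]. Error exponents for the mean are studied in [5]–[7]. Recent work on robustness to unknown heavy tails includes [8] for estimation and [9] for regret, both for the mean.

Exponential concentration for light tails is known for the CVaR [10] and for risk measures that are Hölder continuous in the Wasserstein distance [11]. Large deviations of risk estimates under compact support are treated in [12]. EVaR-optimal arm identification is studied in [13], for bounded arms at fixed confidence.

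Krätschmer, Schied and Zähle [14] relate the continuity of a risk measure to the Orlicz spaces on which it is finite, and they identify the role of the doubling condition. Our criteria are in the same spirit, except that the arm itself dictates the moment function. Part (a) of Corollary 2.1 is close to what their results give when combined with weighted Pinsker inequalities [15]. The influence of the reference tail on worst-case expectations over divergence balls is studied in [16].

Trimming is a classical device; see [17] for recent results. Our analysis of it uses Spitzer's cycle lemma [18] and the exponential-spacings description of concave majorants used by Groeneboom and Pyke [19].

## II. Problem Formulation and Preliminaries

### A. Preliminaries

Throughout, $X$ has law $F$ and quantile function $F^{-1}$. A *spectrum* is a bounded nondecreasing probability density on $(0,1)$. Given a nonempty set $\Phi$ of spectra, define, whenever $\mathbb EX^-<\infty$,

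$$
\rho(X)=\rho(F)=\sup_{\phi\in\Phi}\int_0^1F^{-1}(u)\phi(u)\,du\in(-\infty,\infty]. \tag{1}
$$

These are exactly the law-invariant coherent risk measures that are lower semicontinuous on $L^1$ [20], [21]. We take (1) as the definition. The CVaR $c_\alpha$, for $\alpha\in(0,1)$, has the single spectrum $\mathbf 1\{u>\alpha\}/(1-\alpha)$. The objective of [1] is $\xi_1\mathbb EX+\xi_2c_\alpha(X)$ with $\xi_1,\xi_2\ge0$, which we normalize by $\xi_1+\xi_2=1$.

By (1), $\rho$ is monotone in the stochastic order and continuous along increasing sequences. Also, $\rho(aX+b)=a\rho(X)+b$ for $a>0$. Every spectrum satisfies $\phi(u)\le1/(1-u)$. Chebyshev's integral inequality gives

$$
\rho(X)\ge \mathbb EX,\qquad \rho(X)\ge\rho(X^+)-\mathbb EX^-. \tag{2}
$$

The *cumulative hazard* of $F$ is

$$
\Lambda(x)=-\log\mathbb P(X\ge x),\qquad \Lambda(-\infty)=0.
$$

It is nondecreasing and left-continuous, and it tends to infinity. It is finite everywhere if $F$ is unbounded above.

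The right tail is *light* if $\mathbb Ee^{\lambda X}<\infty$ for some $\lambda>0$, or equivalently if $\liminf_{x\to\infty}\Lambda(x)/x>0$. Otherwise it is *heavy*. The left tail is classified through $-X$, and a law is light-tailed if both tails are light.

We use two standard facts about relative entropy. First, for $f$ nonnegative or $G$-integrable,

$$
\int f\,dG\le \mathrm{KL}(G,F)+\log\int e^f\,dF. \tag{3}
$$

Second, $\mathrm{KL}(G_m,F)\to0$ implies weak convergence by Pinsker's inequality, and hence $G_m^{-1}\to F^{-1}$ almost everywhere.

### B. Problem Formulation

Let $\mathcal D$ be the set of integrable laws with finite risk. An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)\in\mathcal D^K$, where $K\ge2$. An algorithm $\pi$ makes at most $T$ adaptive pulls and outputs an arm. We write $p_e(\nu,\pi,T)$ for the probability that this arm does not minimize $\rho(\nu_i)$.

The algorithm is *consistent* on a set of instances if $p_e\to0$ on each of them. It is *statistically robust* if it is consistent on $\mathcal D^K$. Its error *decays exponentially* on $\nu$ if $\liminf_T-\frac1T\log p_e>0$.

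Our lower bounds require consistency only on *bounded instances*, meaning those whose arms all have bounded support. They therefore also apply to algorithms that are robust under the moment assumption of [1].

When the best arm is unique, we label it 1 and put $\Delta_j=\rho(\nu_j)-\rho(\nu_1)$.

**Definition 1.** The *upper and lower slacks* of $F\in\mathcal D$ are

$$
d^\pm(F)=\lim_{\varepsilon\downarrow0}\ \sup\bigl\{\pm(\rho(G)-\rho(F)):\ G\text{ integrable},\ \mathrm{KL}(G,F)\le\varepsilon\bigr\}\in[0,\infty].
$$

## III. Fundamental Limits on Exponential Decay

Our first theorem shows that the slacks determine when exponential decay is possible. It is proved in Section IV.

**Theorem 1.** *Let $\nu\in\mathcal D^K$ have a unique best arm.*

*(a) If $\Delta_j<d^+(\nu_1)+d^-(\nu_j)$ for some $j\ne1$, then every algorithm $\pi$ that is consistent on bounded instances satisfies*

$$
\lim_{T\to\infty}-\frac1T\log p_e(\nu,\pi,T)=0.
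$$

*(b) If $\Delta_j>d^+(\nu_1)+d^-(\nu_j)$ for all $j\neq1$, then the error of the statistically robust Algorithm 1 decays exponentially on $\nu$.*

The main task is to evaluate the slacks. The lower slack vanishes whenever the left tail is light (Lemma 5 in Appendix A), and in particular for nonnegative losses. The upper slack is given by the next theorem.

**Theorem 2.** *Let $F\in\mathcal D$. If $F$ is bounded above, then $d^+(F)=0$. Otherwise,*

$$
\rho(F)+d^+(F)=\lim_{\varepsilon\downarrow0}\ \sup\bigl\{\rho(X\vee Y):\ \mathbb E\Lambda(Y)\le\varepsilon\bigr\}, \tag{4}
$$

*where $Y$ takes values in $[-\infty,\infty)$ and is independent of $X$. In this case, $d^+(F)=\infty$ if and only if some $Y\ge0$ satisfies*

$$
\mathbb E\Lambda(Y)<\infty\quad\text{and}\quad\rho(Y)=\infty. \tag{5}
$$

Thus an exponential best arm requires $\rho$ to be finite on all losses with a finite mean. A Gaussian best arm requires it to be finite on all losses with a finite variance. The following consequences are proved in Appendix A.

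**Corollary 2.1.** *Let $F\in\mathcal D$ and $p\ge1$.*

*(a) If $\rho$ is finite on $L^p$ and $\liminf_{x\to\infty}\Lambda(x)/x^p>0$, then $d^+(F)=0$.*

*(b) If $\rho$ is infinite somewhere on $L^p$ and $\limsup_{x\to\infty}\Lambda(x)/x^p<\infty$, then $d^+(F)=\infty$.*

*(c) If $F$ has a heavy right tail, then $d^+(F)=\infty$.*

For example, consider the mean–semideviation $\mathbb EX+\|(X-\mathbb EX)^+\|_r$. For $r=2$, Gaussian instances admit exponential decay, but no instance with an exponentially distributed best arm does. For $r>2$, Gaussian instances fail as well.

**Corollary 2.2.** *The following are equivalent.*

*(a) $\rho\le c_\alpha$ for some $\alpha\in(0,1)$.*

*(b) $\rho$ is finite on all light-tailed laws, and some statistically robust algorithm has exponential error decay on every light-tailed instance with a unique best arm.*

**Corollary 2.3.** *Let $\rho=\xi_1\mathbb E+\xi_2c_\alpha$, and let $\nu$ have a unique best arm. A statistically robust algorithm can have exponential error decay on $\nu$ if and only if*

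- *$\nu_1$ has a light right tail, and*
- *either $\xi_1=0$ or every other arm has a light left tail.*

Corollary 2.3 removes regular variation from Theorem 2 of [1]. It also identifies a second obstruction, in the left tails of the competing arms, and shows that there is no other.

### A. Proof of Theorem 2

We write $X$ as a function of an exponential variable and shift that variable. This construction takes the place of Lemma 3 of [1], and it needs no regularity of $F$.

Let $Q(s)=F^{-1}(1-e^{-s})$, and let $E$ be standard exponential, so that $Q(E)\sim F$. The definition of the quantile function gives

$$
\Lambda(Q(s))\le s,\qquad\qquad s>\Lambda(x)\ \Longrightarrow\ Q(s)\ge x. \tag{6}
$$

**Lemma 1.** *Let $F$ be integrable, and let $Y$ be independent of $X$ with $\Lambda(Y)$ bounded. There is an integrable law $G$ that stochastically dominates $X\vee Y$ and satisfies $\mathrm{KL}(G,F)\le\mathbb E\Lambda(Y)$.*

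*Proof.* Take $E$ independent of $Y$, and let $G$ be the law of $Q(E+\Lambda(Y))$. By (6), this variable is at least $Q(E)\vee Y$.

For $z\ge0$, the law of $E+z$ has density $e^z\mathbf 1\{s>z\}$ relative to that of $E$, so its relative entropy is $z$. Convexity and data processing give $\mathrm{KL}(G,F)\le\mathbb E\Lambda(Y)$. Finally, $dG/dF$ is bounded, so $G$ is integrable. ∎

The next lemma shows that no other perturbation does better.

**Lemma 2.** *Let $F\in\mathcal D$ be unbounded above. There are positive $t_m\to\infty$ and variables $Y_m\in\{-\infty\}\cup(t_m,\infty)$, independent of $X$, such that $\mathbb E\Lambda(Y_m)\to0$ and*

$$
\rho(F)+d^+(F)\le\liminf_m\rho(X\vee Y_m),\qquad d^+(F)\le\liminf_m\rho(Y_m^+). \tag{7}
$$

*Proof.* Choose $G_m$ with $\mathrm{KL}(G_m,F)\to0$ and $\rho(G_m)\to\rho(F)+d^+(F)$. Regard $q=F^{-1}$ and $q_m=G_m^{-1}$ as random variables on $(0,1)$.

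For $t>0$, let $Y_{m,t}$ equal $q_m$ where $q_m>t$, and $-\infty$ elsewhere. Put $r_{m,t}=(q_m\wedge t-q)^+$. Then

$$
q_m\le (q\vee Y_{m,t})+r_{m,t},\qquad q_m\le q+Y_{m,t}^++r_{m,t}. \tag{8}
$$

The function $r_{m,t}$ vanishes on $(F(t),1)$, and $F(t)<1$. It is dominated by the integrable function $(t-q)^+$, and it tends to zero almost everywhere as $m\to\infty$. Hence

$$
\sup_{\phi\in\Phi}\int r_{m,t}\,\phi\le\frac{1}{1-F(t)}\int r_{m,t}\longrightarrow0. \tag{9}
$$

By (3),

$$
\mathbb E\Lambda(Y_{m,t})\le2\,\mathrm{KL}(G_m,F)+2\log\mathbb E\exp\bigl(\tfrac12\Lambda(X)\mathbf 1\{X>t\}\bigr).
$$

The last term tends to zero as $t\to\infty$, because (6) gives $\mathbb Ee^{\Lambda(X)/2}\le2$.

Let $t_m\to\infty$ slowly enough that (9) still holds with $t=t_m$. Let $Y_m$ be a copy of $Y_{m,t_m}$ independent of $X$. The quantile function of $X\vee Y_m$ is at least $q\vee Y_{m,t_m}$. Integrating (8) against $\phi$ and taking suprema proves (7). ∎

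*Proof of Theorem 2.* Suppose first that $b=\operatorname{ess\,sup}X<\infty$. In the notation above, $q_m\le b$ for large $m$, so $q_m\le q+r_{m,t}+(b-t)$ for every $t<b$. Since $F(t)<1$, (9) applies and gives $d^+(F)\le b-t$. Let $t\uparrow b$.

Now let $F$ be unbounded above. Lemma 2 gives "$\le$" in (4). For "$\ge$", apply Lemma 1 to $Y\wedge b$ and let $b\to\infty$.

Suppose (5) holds. Let $Y_t$ equal $Y$ on $\{Y>t\}$ and $-\infty$ elsewhere. Then $\mathbb E\Lambda(Y_t)\to0$ as $t\to\infty$, while (2) gives

$$
\rho(X\vee Y_t)\ge\rho(Y)-t-\mathbb EX^-=\infty.
$$

By (4), $d^+(F)=\infty$.

Conversely, if $d^+(F)=\infty$, Lemma 2 supplies variables with

$$
\mathbb E\Lambda(Y_m)\to0,\qquad \rho(Y_m^+)\to\infty. \tag{10}
$$

Pass to a subsequence with $\sum_m\mathbb E\Lambda(Y_m)<\infty$, and set $Y=\sup_mY_m^+$. Left-continuity gives $\Lambda(Y)\le\Lambda(0)+\sum_m\Lambda(Y_m)$. Thus $Y$ is almost surely finite and satisfies (5). ∎

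### B. Finite Critical Gaps

In the examples so far, the slack is zero or infinite, so the size of the gap plays no role. Whether this must be so is governed by a doubling condition.

**Theorem 3.** *Let $F$ be integrable and unbounded above, and put $L=\limsup_{x\to\infty}\Lambda(2x)/\Lambda(x)$.*

*(a) If $L<\infty$, then $d^+(F)\in\{0,\infty\}$ for every $\rho$ with $\rho(F)<\infty$.*

*(b) Suppose that $L=\infty$, that $\Lambda$ is convex, and that $\log\Lambda(2x)=o(\Lambda(x))$. Then some $\rho$ satisfies $\rho(F)<\infty$ and $0<d^+(F)<\infty$.*

The proof is in Appendix B. The intermediate case also occurs for a standard risk measure. The EVaR at level $\alpha$ [22] is given by (1) with $\Phi=\{\phi:\int\phi\log\phi\le\kappa\}$, where $\kappa=-\log(1-\alpha)$. Put

$$
f_X(\lambda)=\frac{\kappa+\log\mathbb Ee^{\lambda X}}{\lambda},\qquad\lambda>0.
$$

By (3), $\rho(X)\le\inf_\lambda f_X(\lambda)$. Equality holds when $X$ is integrable and unbounded above, with $\mathbb Ee^{\lambda X}<\infty$ for all $\lambda>0$. Indeed, for some $\lambda$ the density proportional to $e^{\lambda F^{-1}}$ has entropy $\kappa$, and its integral against $F^{-1}$ is $f_X(\lambda)$. Averaging this density over $(1-\delta,1)$ gives spectra in $\Phi$ whose integrals converge to that value as $\delta\downarrow0$.

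**Theorem 4.** *Let $\rho$ be the EVaR. Let $F$ be integrable and unbounded above, with $\mathbb Ee^{\lambda X}<\infty$ for all $\lambda>0$. Put $\gamma=\liminf_{x\to\infty}x^{-1}\log\Lambda(x)$. Then, with $\inf\emptyset=\infty$,*

$$
d^+(F)=\inf_{0<\lambda<\gamma}f_X(\lambda)-\inf_{\lambda>0}f_X(\lambda).
$$

*Proof.* Let $0<\lambda<\gamma$. Then $e^{\lambda x}\le\Lambda(x)$ for large $x$. For large $m$, the variables of Lemma 2 therefore satisfy

$$
\mathbb Ee^{\lambda(X\vee Y_m)}\le\mathbb Ee^{\lambda X}+\mathbb E\Lambda(Y_m).
$$

By (7), $\rho(F)+d^+(F)\le f_X(\lambda)$. This proves the upper bound and settles the case $\gamma=\infty$.

For $\gamma<\infty$, choose $x_m\to\infty$ with $x_m^{-1}\log\Lambda(x_m)\to\gamma$. Now let $Y_m$ equal $x_m$ with probability $u_m=1/(x_m\Lambda(x_m))$, and $-\infty$ otherwise. Then $\mathbb E\Lambda(Y_m)=1/x_m\to0$.

We have $f_{X\vee Y_m}\ge f_X$ everywhere. For fixed $\delta>0$ and all $\lambda\ge\gamma+\delta$, we also have

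$$
f_{X\vee Y_m}(\lambda)\ge x_m-\frac{\log(1/u_m)}{\gamma+\delta}\longrightarrow\infty.
$$

Hence (4) gives $\rho(F)+d^+(F)\ge\inf_{0<\lambda<\gamma+\delta}f_X(\lambda)$. Let $\delta\downarrow0$. If $\gamma>0$, use the continuity of $f_X$. If $\gamma=0$, use $f_X(\lambda)\ge\mathbb EX+\kappa/\lambda$. ∎

**Example 1 (Gaussian arms).** Here $\gamma=0$. Under the EVaR, every statistically robust algorithm has subexponential error on $(\mathcal N(0,1),\mathcal N(\Delta,1))$, for every $\Delta>0$.

**Example 2 (Gumbel arms).** Let the two losses be distributed as $X=\log E$ and $X+\Delta$, and let $\alpha=0.95$. Then $\Lambda(x)=e^x$, $\gamma=1$ and $\mathbb Ee^{\lambda X}=\Gamma(1+\lambda)$. The left tails are light, so $d^-=0$.

With $\psi$ denoting the digamma function,

$$
\lambda^2f_X'(\lambda)=\lambda\psi(1+\lambda)-\log\Gamma(1+\lambda)-\log20.
$$

This expression increases in $\lambda$ and is negative at $\lambda=1$. The critical gap is therefore strictly positive, and equals

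$$
\Delta_c=\log20-\min_{\lambda>0}\frac{\log\bigl(20\,\Gamma(1+\lambda)\bigr)}{\lambda}\approx1.45.
$$

Algorithm 1 has exponential error decay for $\Delta>\Delta_c$. No robust algorithm has it for $0<\Delta<\Delta_c$.

## IV. A Statistically Robust Algorithm

The algorithm combines uniform exploration with trimming by rank. Fix integers $k=k_n$ with $0\le2k<n$, $k/n\to0$ and $k/\sqrt n\to\infty$.

**Algorithm 1 (trimmed uniform exploration).**

1. Pull each arm $n=\lfloor T/K\rfloor$ times.
2. For each arm, discard the $k$ smallest and the $k$ largest samples.
3. Output an arm whose remaining samples have the empirical law of least risk.

For an instance with a unique best arm, define

$$
I(\nu)=\min_{j\ne1}\ \inf\bigl\{\mathrm{KL}(G,\nu_1)+\mathrm{KL}(G',\nu_j):\ G\text{ integrable},\ G'\in\mathcal D,\ \rho(G)\ge\rho(G')\bigr\}.
$$

Define $I^\circ(\nu)$ in the same way, with the strict inequality $\rho(G)>\rho(G')$.

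**Theorem 5.** *Let $\nu\in\mathcal D^K$. In (b) and (c), assume that the best arm is unique.*

*(a) For all sufficiently large $T$, Algorithm 1 has $p_e\le2K\exp(-k^2/(2n))$.*

*(b) For every $T\ge K$ and every integer $\theta\ge2$, Algorithm 1 has*

$$
p_e\le(K-1)\binom nk^2\theta^2(n+1)^{2\theta-2}\exp\Bigl(-\bigl(1-\tfrac1\theta\bigr)(n-k)I(\nu)\Bigr).
$$

*Consequently, $\liminf_T-\frac1T\log p_e\ge I(\nu)/K$.*

*(c) Every algorithm that is consistent on bounded instances has $\limsup_T-\frac1T\log p_e\le I^\circ(\nu)$. If it pulls no arm more than $\lceil T/K\rceil$ times, the bound improves to $I^\circ(\nu)/K$.*

We make two remarks before the proof.

First, part (a) shows that the algorithm is statistically robust. For $\delta\in(0,1)$, taking $k\sim n^{1-\delta/2}$ gives error $\exp(-\Omega(T^{1-\delta}))$. This is the rate obtained in [1], now for every risk measure (1) and every instance in $\mathcal D^K$.

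Second, the value of the problem defining $I$, with the constraint $\rho(G)-\rho(G')\ge s$, is monotone in $s$. Hence $I=I^\circ$ for all but countably many translations of the best arm. For those instances, the algorithm has the optimal exponent under equal allocation, and adaptive sampling can gain at most a factor $K$.

We need two lemmas, proved in Appendices C and D. The first controls the effect of trimming.

**Lemma 3.** *Let $G$ be integrable with quantile function $q$. For $0<\eta<1/4$, let $G_\eta$ be any law satisfying*

$$
q\bigl(\tfrac\eta2+(1-2\eta)u\bigr)\le G_\eta^{-1}(u)\le q\bigl(\tfrac{3\eta}2+(1-2\eta)u\bigr),\qquad 0<u<1.
$$

*Then $\rho(G_\eta)\to\rho(G)$ as $\eta\downarrow0$, uniformly over these choices.*

The second takes the place of Sanov's theorem, which does not apply directly because $\rho$ is not weakly continuous.

**Lemma 4.** *Consider $m$ independent samples from an integrable law $F$. On a suitable probability space, there is a finite random variable $D$ with the following property. Almost surely, the empirical law is stochastically dominated by an integrable law $G$ with $\mathrm{KL}(G,F)\le D$. For every integer $\theta\ge2$,*

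$$
\mathbb E\exp\bigl((1-\tfrac1\theta)mD\bigr)\le\theta(m+1)^{\theta-1}.
$$

*The same statement holds with the stochastic order reversed.*

*Proof of Theorem 5.* (a) Write the samples of arm $i$ as $\nu_i^{-1}(U_l)$, with independent uniform variables $U_l$. Let $V$ be the empirical quantile function of the $U_l$, and put $\eta=k/n$. The trimmed sample has quantile function

$$
u\mapsto\nu_i^{-1}\bigl(V(\eta+(1-2\eta)u)\bigr).
$$

The Dvoretzky–Kiefer–Wolfowitz inequality [23] gives

$$
\mathbb P\Bigl(\sup_u|V(u)-u|>\eta/2\Bigr)\le2e^{-k^2/(2n)}.
$$

Outside these $K$ events, Lemma 3 shows that all estimates are uniformly close to the true risks. For large $T$, the output is then optimal.

(b) An error requires the estimate for arm 1 to be at least that for some arm $j\neq1$. The trimmed empirical law of arm 1 is dominated by the empirical law of its largest $n-k$ samples. That of arm $j$ dominates the empirical law of its smallest $n-k$ samples. Thus, for some pair of index sets of size $n-k$, the empirical risk of arm 1 is at least that of arm $j$.

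Fix $j$ and a deterministic pair of index sets. Apply Lemma 4 to arm 1 and its reversed form to arm $j$, obtaining independent variables $D$ and $D'$. On the event just described, the associated laws satisfy $\rho(G)\ge\rho(G')$ and $\rho(G')<\infty$. Hence $D+D'\ge I(\nu)$.

Markov's inequality and a union bound give the stated inequality. For the exponent, use $\log\binom nk=o(n)$ and then let $\theta\to\infty$.

(c) For an integrable $G$, let $G^\eta$ have quantile function $G^{-1}(\eta+(1-2\eta)u)$. This law has bounded support, and $\rho(G^\eta)\to\rho(G)$ by Lemma 3.

Suppose $\mathrm{KL}(G,F)<\infty$, and put $w=dG/dF$. For $\eta<1/4$, the density of $G^\eta$ is at most $2w$, and it converges to $w$ in $L^1(F)$. Dominated convergence gives $\mathrm{KL}(G^\eta,F)\to\mathrm{KL}(G,F)$.

Take $j,G,G'$ feasible for $I^\circ(\nu)$, with finite divergences. Define $\nu'$ by $\nu_1'=G^\eta$, $\nu_j'=(G')^\eta$, and $\nu_i'=\nu_i^\eta$ for the other arms. For small $\eta$, this is a bounded instance in which arm 1 is not optimal.

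Let $A$ be the event that the output is not arm 1, and let $N_i$ count the pulls of arm $i$. The chain rule and data processing, as in [3], [4], give

$$
\sum_i\mathbb E_{\nu'}[N_i]\,\mathrm{KL}(\nu_i',\nu_i)\ge\mathbb P_{\nu'}(A)\log\frac1{\mathbb P_\nu(A)}-\log2.
$$

Here $\mathbb P_\nu(A)=p_e$, and consistency gives $\mathbb P_{\nu'}(A)\to1$. Bound $N_i$ by $T$ or by $\lceil T/K\rceil$, and divide by $T$. Let $T\to\infty$, then let $\eta\downarrow0$, and finally optimize over $j,G,G'$. ∎

*Proof of Theorem 1.* In case (a), choose a real number $x$ with

$$
\rho(\nu_j)-d^-(\nu_j)<x<\rho(\nu_1)+d^+(\nu_1).
$$

There are laws $G,G'$ with arbitrarily small divergences from $\nu_1,\nu_j$ and with $\rho(G')<x<\rho(G)$. Hence $I^\circ(\nu)=0$, and Theorem 5(c) applies.

In case (b), there is $\varepsilon>0$ such that, for each $j\neq1$, the conditions $\mathrm{KL}(G,\nu_1)\le\varepsilon$ and $\mathrm{KL}(G',\nu_j)\le\varepsilon$ force $\rho(G)<\rho(G')$. Hence $I(\nu)\ge\varepsilon$, and Theorem 5(b) applies. ∎

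## V. Concluding Remarks

The loss of exponential decay found in [1] depends jointly on the arm distributions and the risk measure. For risk measures dominated by a CVaR, the best arm causes this loss exactly when its right tail is heavy. Beyond that class, the loss can occur for exponential, Gaussian and even doubly exponential tails, and it can depend on the size of the gap.

Two questions are left open. Theorem 1 does not treat a gap exactly equal to a finite critical value. Above the critical gap, we determine the exponent of adaptive algorithms only up to a factor $K$, and only when $I=I^\circ$. The results of [7] suggest that no single algorithm attains the best adaptive exponent on every instance.

## Appendix A: Proofs of Corollaries 2.1–2.3

*Proof of Corollary 2.1.* (a) We may assume that $F$ is unbounded above. There is a constant $C$ such that

$$
\rho(Y)\le C\|Y\|_p\quad\text{for all }Y\ge0\text{ in }L^p. \tag{11}
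$$

Otherwise, we could choose $Z_l\ge0$ with $\|Z_l\|_p\le2^{-l}$ and $\rho(Z_l)\ge l$. Their sum would lie in $L^p$ and have infinite risk.

Since $t_m\to\infty$, the variables of Lemma 2 satisfy $\mathbb E(Y_m^+)^p=O(\mathbb E\Lambda(Y_m))\to0$. Now (7) and (11) give $d^+(F)=0$.

(b) The positive part of a variable in $L^p$ with infinite risk satisfies (5).

(c) Choose $x_m\to\infty$ with $\Lambda(x_m)/x_m\to0$. Let $Y_m=x_m$ with probability $(x_m\Lambda(x_m))^{-1/2}$, and $Y_m=-\infty$ otherwise. Then $\mathbb E\Lambda(Y_m)\to0$, while

$$
\mathbb E[X\vee Y_m]\ge\sqrt{x_m/\Lambda(x_m)}-\mathbb EX^-\to\infty.
$$

Apply (2) and (4). ∎

**Lemma 5.** *If $F\in\mathcal D$ has a light left tail, or if $\rho=c_\alpha$, then $d^-(F)=0$. If $\rho=\xi_1\mathbb E+\xi_2c_\alpha$ with $\xi_1>0$ and the left tail is heavy, then $d^-(F)=\infty$.*

*Proof.* Let $\mathrm{KL}(G_m,F)\to0$, with quantile functions $q_m$ and $q$. If $\mathbb Ee^{-\lambda X}<\infty$ for some $\lambda>0$, then (3) gives

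$$
\limsup_m\int(q_m+t)^-\le\lambda^{-1}\log\mathbb Ee^{\lambda(X+t)^-}=:\delta(t),
$$

and $\delta(t)\to0$ as $t\to\infty$. Write $q_m=(q_m\vee(-t))-(q_m+t)^-$. For each $\phi\in\Phi$, Fatou's lemma yields

$$
\liminf_m\rho(G_m)\ge\int q\phi-\|\phi\|_\infty\delta(t).
$$

Let $t\to\infty$ and take the supremum over $\phi$.

For $\rho=c_\alpha$, the functions $q_m$ are uniformly bounded below on $[\alpha,1)$ by tightness, so Fatou's lemma applies directly.

For the last claim, apply Lemma 1 to $-X$, with the variables from the proof of Corollary 2.1(c). This gives laws stochastically below $F$ whose divergences tend to zero and whose means tend to $-\infty$. Their CVaRs are at most $c_\alpha(F)$. ∎

*Proof of Corollary 2.2.* Under (a), $\rho$ is finite on $L^1$. Both slacks of every light-tailed law then vanish, by Corollary 2.1(a) and Lemma 5. Theorem 1(b) gives (b).

Under (b), consider an instance whose best arm is exponential. By Theorem 1(a) and Corollary 2.1(b), $\rho$ must be finite on $L^1$. So (11) holds with $p=1$ and some $C>1$.

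Applying (11) to indicators gives $\int_{1-u}^1\phi\le Cu$ for all $u$. By monotonicity, $\phi\le C$ for every $\phi\in\Phi$. Among densities bounded by $C$, the integral in (1) is maximized by $C\,\mathbf 1\{u>1-1/C\}$. Therefore $\rho\le c_{1-1/C}$. ∎

*Proof of Corollary 2.3.* Corollary 2.1(a), (c) and Lemma 5 show that each relevant slack is zero or infinite. They all vanish exactly under the stated conditions. Apply Theorem 1. ∎

## Appendix B: Proof of Theorem 3

(a) Suppose $d^+(F)>0$, and take $Y_m$ from Lemma 2. For each fixed $l$ and all large $m$,

$$
\mathbb E\Lambda(2^lY_m)\le(L+1)^l\,\mathbb E\Lambda(Y_m)\to0.
$$

If $l_m\to\infty$ slowly enough, then by (7) the variables $2^{l_m}Y_m$ satisfy (10). As shown after (10), this implies (5). Hence $d^+(F)=\infty$.

(b) The hypotheses allow us to choose $x_m\to\infty$ such that, for all $m\ge1$,

$$
x_m\ge1+4|\mathbb EX|,\qquad \Lambda(x_m)>m+2\Lambda(0),
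$$

$$
\Lambda(2x_m)\ge m\Lambda(x_m),\qquad 1+2\log\Lambda(x_m)<\Lambda(x_m/2).
$$

Put $u_m=1/(m\Lambda(x_m))$, and define

$$
\rho(W)=\sup_m\Bigl\{\bigl(1-\tfrac1{x_m}\bigr)\mathbb EW+\tfrac1{x_m}c_{1-u_m}(W)\Bigr\}.
$$

This has the form (1). By Jensen's inequality and (6),

$$
\Lambda\bigl(c_{1-u_m}(X)\bigr)\le\frac1{u_m}\int_{1-u_m}^1\log\frac1{1-v}\,dv=1+\log\frac1{u_m}<\Lambda(x_m/2).
$$

Thus $c_{1-u_m}(X)\le x_m/2$, and $\rho(F)\le\mathbb EX+3/4$.

Let $Y=x_m$ with probability $u_m$, and $Y=-\infty$ otherwise. Then $\mathbb E\Lambda(Y)=1/m$ and $\rho(X\vee Y)\ge(1-1/x_m)\mathbb EX+1$. By (4), $d^+(F)\ge1/4$.

Finally, let $Y$ be any variable with $\mathbb E\Lambda(Y)\le1/2$. Jensen's inequality gives, for every $m$,

$$
\Lambda\bigl(c_{1-u_m}(Y^+)\bigr)\le\Lambda(0)+\frac1{2u_m}<\Lambda(2x_m).
$$

Hence $c_{1-u_m}(Y^+)\le2x_m$, and in particular $\mathbb EY^+\le2x_1$. It follows that $\rho(Y^+)\le2x_1+2$. By (7), $d^+(F)<\infty$. ∎

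## Appendix C: Proof of Lemma 3

Denote the lower and upper bounding functions by $\ell_\eta$ and $h_\eta$. Both converge to $q$ in $L^1(0,1)$. Indeed, the affine substitutions have operator norm at most 2 on $L^1$, and convergence is clear for functions continuous on $[0,1]$.

Since each spectrum is bounded, $\int\ell_\eta\phi\to\int q\phi$ for every $\phi\in\Phi$. This gives $\liminf\rho(G_\eta)\ge\rho(G)$, uniformly over the choice of $G_\eta$.

For $u\ge3/4$ we have $3\eta/2+(1-2\eta)u\le u$, so $h_\eta(u)\le q(u)$. For $u<3/4$, every spectrum is at most 4. Therefore

$$
\rho(G_\eta)\le\rho(G)+4\|h_\eta-q\|_1.\qquad∎
$$

## Appendix D: Proof of Lemma 4

Write the samples as $F^{-1}(U_i)$. It suffices to construct a law $W$ on $(0,1)$, with bounded density, that dominates the empirical law of the $U_i$, and to bound its divergence $D$ from the uniform law. The image $G$ of $W$ under $F^{-1}$ is then integrable and dominates the sample. Data processing gives $\mathrm{KL}(G,F)\le D$. The reversed statement follows by reflection.

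**Construction.** Let $E_0,\dots,E_m$ be independent standard exponentials with sum $S$. Represent the order statistics as $U_{(i)}=(E_0+\dots+E_{i-1})/S$.

Let $M$ be the least concave majorant on $[0,m]$ of the walk $i\mapsto E_1+\dots+E_i$. Define

$$
W^{-1}(u)=\frac{E_0+M(mu)}S.
$$

For $u\in(i/m,(i+1)/m]$ we have $W^{-1}(u)\ge U_{(i+1)}$. This is the required domination.

**The divergence.** Let the faces of $M$ have lengths $l_1,\dots,l_r$ and increments $S_1,\dots,S_r$. For face $f$, the law $W$ spreads mass $l_f/m$ uniformly over an interval of length $S_f/S$. Using $m\log(S/m)\le S-m$, we obtain

$$
mD=\sum_fl_f\log\frac{l_f}{S_f}+m\log\frac Sm\le E_0+\sum_fJ(l_f,S_f), \tag{12}
$$

where $J(l,y)=y-l-l\log(y/l)$.

Put $s=1-1/\theta$, so that $\mathbb Ee^{sE_0}=\theta$. If $Z_l$ is a sum of $l$ independent standard exponentials, direct integration gives

$$
a_l:=\mathbb Ee^{sJ(l,Z_l)}=\theta\,\frac{H(l/\theta)}{H(l)},
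$$

where

$$
H(z)=\Gamma(z+1)e^zz^{-z}=\int_{-z}^\infty\Bigl(1+\frac vz\Bigr)^ze^{-v}\,dv.
$$

For each $v$, the quantity $((1+v/z)^+)^z$ is nondecreasing in $z$. So $H$ is nondecreasing, and $a_l\le\theta$.

**Summing over the faces.** Almost surely, a given composition $(l_1,\dots,l_r)$ of $m$ describes the faces exactly when both of the following hold:

- within each block, the walk stays below its chord;
- the slopes $S_f/l_f$ are decreasing in $f$.

By the cycle lemma [18], almost surely exactly one cyclic shift of each block stays below its chord. It is the shift that starts where the walk minus its chord is largest. Conditional on the block sums, the first condition therefore has probability $\prod_f1/l_f$.

The block sums are independent, and the slopes are almost surely distinct. After summing over compositions, symmetry under permutations of the blocks replaces the second condition by a factor $1/r!$. Hence

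$$
\mathbb E\prod_fe^{sJ(l_f,S_f)}=\sum_{r\ge1}\frac1{r!}\sum_{l_1+\dots+l_r=m}\ \prod_{f=1}^r\frac{a_{l_f}}{l_f}.
$$

Since $a_l\le\theta$, this is at most the coefficient of $z^m$ in $\exp\bigl(\theta\sum_{l\ge1}z^l/l\bigr)=(1-z)^{-\theta}$. That coefficient is

$$
\binom{m+\theta-1}{m}\le(m+1)^{\theta-1}.
$$

Since $E_0$ is independent of the walk, (12) completes the proof. ∎
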